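\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\sf E}}
\newcommand{\Cov}{{\sf Cov}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Asymptotically Optimal Degree Distribution for the Cut Capacity
of Networks with Sublinear Maximum Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The flow per source that a network guarantees between any two disjoint
terminal sets of equal size is its edge expansion. We ask how large this
quantity can be when only the number of links and their total capacity are
prescribed. Consider undirected networks with $n$ vertices, at most $dn/2$
links, total capacity $dn/2$ and maximum degree $o(n)$. The degree
distribution, the wiring and the link capacities are otherwise arbitrary. We
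prove that the optimum is $d/2-\sqrt{d/\pi}+o(\sqrt d)$, where first
$n\to\infty$ and then $d\to\infty$. Random regular graphs do not reach it: for
them the constant $1/\sqrt\pi\approx0.564$ is replaced by at least the Parisi
constant, about $0.763$. It is reached by a random bipartite graph with two
degrees, the factor graph of a low-rate LDGM code. We also show that, in the
same limit, every optimal network has this shape: almost all vertices have
degree close to $d/2$, almost all links join them to a vanishing fraction of
hubs, and almost all capacities are nearly equal.
\end{abstract}

\section{Introduction}

By the max-flow min-cut theorem, the rate at which a network carries
information from a set $S$ of sources to a set $T$ of sinks is the minimum
capacity of a cut separating them. A backbone network is usually built before
$S$ and $T$ are known. A natural figure of merit is therefore the largest $h$
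such that a flow of value $h|S|$ exists for all disjoint $S,T$ with $|S|=|T|$.
This number is the edge expansion of the network.

Fujii and Wadayama \cite{FW} studied a single pair of terminals in a weighted
random graph with a specified degree distribution. They bounded the
distribution of the minimum cut capacity by viewing cut-sets as codewords of a
low-density generator-matrix (LDGM) code. In coding theory, the analysis of such
an ensemble is followed by the optimization of its degree distribution, and
irregular codes turn out to be better than regular ones \cite{RSU}. The
corresponding question for networks is the subject of this paper. For a given
number of links and a given total capacity, which degrees, wiring and link
capacities maximize $h$?

Most earlier work concerns $d$-regular graphs with unit capacities. Bollob\'as
\cite{Bol} proved $h\ge d/2-\sqrt{d\ln2}$ for random regular graphs, and Alon
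\cite{Alon} proved $h\le d/2-c\sqrt d$ for all large regular graphs, with an
absolute constant $c>0$. Dembo, Montanari and Sen \cite{DMS} found the minimum
bisection of random regular graphs up to $o(n\sqrt d)$. Their result gives
$h\le d/2-P_*\sqrt d+o(\sqrt d)$ for these graphs, where $P_*\approx0.763$ is
the Parisi constant. El Alaoui, Montanari and Sellke \cite{EMS} extended this
upper bound to locally tree-like regular graphs, under a spin glass hypothesis
since verified by Chen \cite{Chen}, following Lopatto \cite{Lop}. Weighted and
irregular graphs have been studied as sparsifiers of the complete graph
\cite{ST,CST}, a requirement that forces nearly equal total capacity at all
vertices. For algebraic connectivity, a spectral criterion, Kolokolnikov
\cite{Kol} found bipartite graphs with two degrees that outperform random
regular graphs when $d\le7$.

In this paper, we solve the design problem up to $o(\sqrt d)$, for networks of
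maximum degree $o(n)$. With at most $dn/2$ links of total capacity $dn/2$, the
best possible value of $h$ as $n\to\infty$ is
\[
 \frac d2-\sqrt{\frac d\pi}+o(\sqrt d),\qquad d\to\infty
\]
(Theorem \ref{th:main}). It is attained by an ensemble of LDGM factor graphs
(Theorem \ref{th:ach}). The matching upper bound needs no assumption on girth,
regularity or the link capacities (Theorem \ref{th:conv}). We also determine the
shape of all asymptotically optimal networks (Theorem \ref{th:struct}), which
shows that regular graphs lose a term of order $\sqrt d$ under every choice of
capacities. The restriction on the maximum degree is necessary: the constant
changes if degree $\delta n$ is allowed, for any fixed $\delta>0$.

The upper bound constructs a light bisection by running a bounded martingale at
each vertex. This strategy comes from Montanari \cite{Mon} and from \cite{EMS},
and the martingale used here appears in the rounding scheme of Eldan and Naor
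\cite{EN}. We couple the martingales through square roots of random walk
probabilities, which are related to the test vectors of Srivastava and Trevisan
\cite{ST}. To obtain the sharp constant, we let the vertices use two different
clocks, assigned by a fixed-point rule, and charge the resulting gain to the
links one at a time.

\section{Preliminaries}

This section states the design problem and introduces the ensemble that solves
it.

\subsection{Notation and definitions}

A \emph{network} $G=(V,E,c)$ is a simple undirected graph on $n$ vertices with a
real capacity $c_e>0$ on each edge. We write $c_{uv}$ for the capacity of the
edge $uv$, and $c_{uv}=0$ if there is no such edge. The \emph{strength} of $u$
is $s_u\defeq\sum_vc_{uv}$. The degree $\deg(u)$ is the number of edges at $u$,
and $\Delta$ is the maximum degree. The \emph{cut weight} $\omega(X)$ is the
total capacity of the edges between $X$ and $V\setminus X$. Put
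\[
 h(G)\defeq\min_{0<|X|\le n/2}\frac{\omega(X)}{|X|},\qquad
 b(G)\defeq\min_{|X|=\lfloor n/2\rfloor}\omega(X).
\]
If $\lambda(S,T)$ denotes the maximum flow from $S$ to $T$, then $h(G)$ is the
minimum of $\lambda(S,T)/|S|$ over disjoint non-empty sets with $|S|=|T|$.
Indeed, both sides of a cut separating $S$ from $T$ have at least $|S|$
vertices. Conversely, we may take for $S$ a set attaining $h(G)$.

It is convenient to count links per vertex, so we use $k=d/2$. A
\emph{$k$-network} is a network with
\[
 |E|\le kn,\qquad W\defeq\sum_{e\in E}c_e=kn .
\]
The second condition only fixes the unit of capacity. Let $h^*(k)$ be the
supremum of $\limsup_jh(G_j)$ over all sequences $(G_j)$ of $k$-networks with
$n\to\infty$ and $\Delta/n\to0$. Throughout the paper,
\[
 \gamma\defeq\sqrt{2/\pi},\qquad\text{so that}\qquad\gamma\sqrt k=\sqrt{d/\pi}.
\]

\subsection{Random bipartite graphs with specified degrees}

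Let $k$ be an integer and $M=k^3N$. The ensemble $\mathcal R_{N,k}$ is the
uniform distribution on simple bipartite graphs with $N$ \emph{variable nodes}
of degree $k^4$ and $M$ \emph{function nodes} of degree $k$. All capacities are
$1$, and all $n=N+M$ nodes are vertices of the network. The generating function
of the degree distribution is
\[
 \frac{k^3}{k^3+1}\,x^k+\frac1{k^3+1}\,x^{k^4}.
\]
These are factor graphs of LDGM codes of design rate $k^{-3}$. The constraint
graphs of \cite{FW} have the same form, with function nodes of degree $2$. A
member of $\mathcal R_{N,k}$ has $kM\le kn$ edges. Multiplying its capacities by
$n/M$ makes it a $k$-network and increases $h$.

\section{Cut Weights of the Bipartite Ensemble}

Consider a bipartite graph with unit capacities, $N$ variable nodes of equal
degree, and $M$ function nodes of degree $k$. Let $A$ be a set of $\alpha N$
variable nodes. For a function node $v$, let $\eta_v$ be the number of its
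neighbors in $A$ minus $k\alpha$. Then $\sum_v\eta_v=0$. Two moments of $\eta$
control all the cuts.

\begin{lemma}\label{lem:bip}
Fix $\theta\in(0,1]$. Suppose that $M\ge k^3N$ and that, for every $A$,
\begin{equation}\label{eq:moments}
 \sum_v\eta_v^2\le2k\alpha M,\qquad
 \sum_v|\eta_v|\le\Bigl(\frac{\theta\sqrt k}2+2\Bigr)M .
\end{equation}
Then $h(G)\ge k-\theta\sqrt k-O(1)$ as $k\to\infty$, with a constant depending
only on $\theta$.
\end{lemma}

\begin{IEEEproof}
Let $X$ consist of $A$ and a set $F$ of $\beta M$ function nodes, with
$|X|\le n/2$. Put $z=1-2\beta$. Counting the cut edges at each function node
gives
\[
 \omega(X)=kM(\beta+\alpha z)-2\sum_{v\in F}\eta_v .
\]
We also have $|X|\le M(\beta+\alpha k^{-3})$ and $z\ge-k^{-3}$.

Suppose that $z\ge4/(\theta\sqrt k)$. By the Cauchy--Schwarz inequality,
\[
 2\sum_{v\in F}\eta_v\le M\sqrt{8k\alpha\beta}\le M(k\alpha z/2+4\beta/z).
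\]
Hence $\omega(X)\ge M\beta(k-\theta\sqrt k)+2M\alpha\sqrt k\ge(k-\theta\sqrt k)|X|$.

Otherwise $\beta>1/2-2/(\theta\sqrt k)$, so $M\le(2+O(k^{-1/2}))|X|$. Since
$\sum_v\eta_v=0$, we have $2\sum_{v\in F}\eta_v\le\sum_v|\eta_v|$. Therefore
$\omega(X)\ge k|X|-M(\theta\sqrt k/2+3)\ge(k-\theta\sqrt k-O(1))|X|$.
\end{IEEEproof}

A hypergeometric random variable $Z$ is distributed as a sum of independent
Bernoulli variables \cite{VM}. By the mean central limit theorem \cite{Gol},
such a sum is within Wasserstein distance $1$ of the normal law with the same
mean and variance. Thus
\begin{equation}\label{eq:mad}
 \E|Z-\E Z|\le\gamma\sqrt{\Var Z}+1 .
\end{equation}

\begin{theorem}\label{th:ach}
There is an absolute constant $C$ such that, for every sufficiently large
integer $k$, a graph $G$ drawn from $\mathcal R_{N,k}$ satisfies
$h(G)\ge k-\gamma\sqrt k-C$ with probability tending to $1$ as $N\to\infty$.
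\end{theorem}

\begin{IEEEproof}
We verify \eqref{eq:moments} with $\theta=\gamma$. Brito, Dumitriu and Harris
\cite{BDH} proved that the second singular value $\sigma_2$ of the biadjacency
matrix of a random biregular bipartite graph with fixed degrees $d_1,d_2\ge3$ is
at most $\sqrt{d_1-1}+\sqrt{d_2-1}+o(1)$, with probability tending to $1$. Here
this gives $\sigma_2^2\le2k^4$. The vector $\eta$ is the image of
$\mathbf 1_A-\alpha\mathbf 1$ under that matrix. Hence
$\sum_v\eta_v^2\le2k^4\alpha N=2k\alpha M$.

For the second condition, generate the graph by a uniform matching of $kM$
sockets on each side, and fix $A$. Each $\eta_v$ is a centered hypergeometric
variable of variance at most $k/4$. By \eqref{eq:mad}, the mean of
$\sum_v|\eta_v|$ is at most $(\gamma\sqrt k/2+1)M$. Exchanging the partners of
two sockets changes this sum by at most $2$. By Azuma's inequality, the sum
exceeds its mean by $M$ with probability at most $e^{-M/(8k)}=e^{-k^2N/8}$. For
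$k\ge3$, the union bound over the $2^N$ sets $A$ tends to $0$. For fixed degrees
the matching gives a simple graph with probability bounded away from $0$, so the
conclusion also holds in $\mathcal R_{N,k}$. Lemma \ref{lem:bip} completes the
proof.
\end{IEEEproof}

Lemma \ref{lem:bip} also explains the condition $\Delta=o(n)$. Fix
$\delta\in(0,1)$, take $N=\lceil k/\delta\rceil$, and attach the same large
number of function nodes to each $k$-subset of the variable nodes. Then
$\Delta\le\delta n$. For a uniformly chosen $v$, the variable $\eta_v$ is
centered hypergeometric, with variance at most
$\min\{k\alpha,((1-\delta)k+1)/4\}$. By \eqref{eq:mad}, the lemma applies with
$\theta=\gamma\sqrt{1-\delta}<\gamma$.

\section{Upper Bound for Arbitrary Networks}

In this section, we show that the constant $\gamma$ cannot be improved. For a
$k$-network and $x\in[-1,1]^V$, define
\[
 H(x)\defeq\sum_{uv\in E}c_{uv}x_ux_v,\qquad D\defeq W-2b(G).
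\]
If $\sigma\in\{\pm1\}^V$ represents the cut $X$, then $H(\sigma)=W-2\omega(X)$.
Thus $D$ is the maximum of $H$ over bisections, and our goal is
$D\ge(\gamma-\varepsilon)n\sqrt k$.

Fix an integer $q\ge2$. In Lemmas \ref{lem:round}--\ref{lem:master}, the
$k$-network $G$ is assumed to satisfy
\begin{equation}\label{eq:standing}
 k\ge k_0(q),\qquad n\ge k^{2q+2}\Delta,\qquad D\le n\sqrt k,
\end{equation}
where $k_0(q)$ is sufficiently large. Constants in $O_q(\cdot)$ depend only on
$q$. We put
\[
 \bar c_e\defeq\min\{c_e,q\},\qquad
 U\defeq\{u\in V:\deg(u)\le qk,\ s_u\le qk\}.
\]
Markov's inequality gives $|V\setminus U|\le4n/q$.

\subsection{Bisections from fractional cut vectors}

\begin{lemma}\label{lem:round}
Every $x\in[-1,1]^V$ satisfies $H(x)\le D+4k|\sum_ux_u|+4n$.
\end{lemma}

\begin{IEEEproof}
Choose independent signs $\sigma_u$ with means $x_u$, and let
$I=|\sum_u\sigma_u|$. Then $\E H(\sigma)=H(x)$ and
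$\E I\le|\sum_ux_u|+\sqrt n$. We obtain a bisection by flipping the
$\lfloor I/2\rfloor$ vertices of smallest strength on the larger side. The
average strength on that side is at most $4k$, so $H$ decreases by at most
$4kI$. Take expectations and use $k\sqrt n\le n$.
\end{IEEEproof}

A first consequence is that every vertex set meets nearly its share of the
capacity.

\begin{lemma}\label{lem:hall}
For $S\subseteq V$, let $\tau(S)$ be the total capacity of the edges with at
least one end in $S$. Then $\tau(S)\ge k|S|-2nk^{3/4}$.
\end{lemma}

\begin{IEEEproof}
Let $\alpha=|S|/n$ and $x=\alpha\mathbf 1-\mathbf 1_S$. By Lemma
\ref{lem:round},
\[
 D+4n\ge H(x)\ge\alpha^2(W-\tau(S))-\alpha(1-\alpha)\tau(S)
 =\alpha(\alpha W-\tau(S)).
\]
If $\alpha W-\tau(S)$ is positive, its square is therefore at most
$W(D+4n)\le4n^2k^{3/2}$.
\end{IEEEproof}

Let $R_j(u)$ be the set of end points of the walks from $u$ that have at most
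$j$ steps and whose vertices, except possibly the last, lie in $U$. In
particular $u\in R_j(u)$. Two vertices $u,v$ are \emph{remote} if
$R_q(u)\cap R_q(v)=\emptyset$. A random vector $x\in[-1,1]^V$ is \emph{local} if
$\E[x_ux_v]=0$ for all remote $u,v$.

\begin{lemma}\label{lem:local}
Every local random vector satisfies $\E H(x)\le D+8n$.
\end{lemma}

\begin{IEEEproof}
We have $|R_q(u)|\le2(qk)^q$. Reversing the walks shows that a given vertex lies
in $R_q(v)$ for at most $3\Delta(qk)^{q-1}$ vertices $v$. So each $u$ is remote
from all but $6\Delta(qk)^{2q-1}\le n/k^2$ vertices. It follows that
$\E(\sum_ux_u)^2\le n^2/k^2$, and Lemma \ref{lem:round} gives the claim.
\end{IEEEproof}

The next lemma takes the place of a girth assumption. It says that adjacent
vertices are almost uncorrelated on average, because otherwise a much lighter
bisection would exist.

\begin{lemma}\label{lem:decor}
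Let $\xi,\zeta\in[-1,1]^V$ be random vectors with
$\E[\xi_u\xi_v]=\E[\xi_u\zeta_v]=\E[\zeta_u\zeta_v]=0$ for all remote $u,v$.
Then, summing over ordered pairs,
\[
 \sum_{u,v}c_{uv}\bigl|\E[\xi_u\zeta_v]\bigr|\le4nk^{3/4}.
\]
\end{lemma}

\begin{IEEEproof}
Take an independent copy $(\xi',\zeta')$ and put
$x_u=(\xi_u\xi'_u+\zeta_u\zeta'_u)/2$. Then
\[
 4\E[x_ux_v]=\E[\xi_u\xi_v]^2+\E[\xi_u\zeta_v]^2
 +\E[\zeta_u\xi_v]^2+\E[\zeta_u\zeta_v]^2 .
\]
Hence $x$ is local, and Lemma \ref{lem:local} gives
$\sum_{u,v}c_{uv}\E[\xi_u\zeta_v]^2\le4(D+8n)\le8n\sqrt k$. Apply the
Cauchy--Schwarz inequality with $\sum_{u,v}c_{uv}=2kn$.
\end{IEEEproof}

\subsection{A cut vector from coupled Brownian motions}

The correlation between two vertices will be the Bhattacharyya coefficient of
two random walks started from them. It obeys the following bound on any graph.

\begin{lemma}\label{lem:bhat}
Let $Q$ be a stochastic matrix on $V$ and
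$\mu_u\defeq q^{-1}\sum_{j=0}^{q-1}Q^j(u,\cdot)$. For $u\ne v$,
\[
 C_{uv}\defeq\sum_{z\in V}\sqrt{\mu_u(z)\mu_v(z)}\ \ge\
 \Bigl(1-\frac1q\Bigr)\frac{\sqrt{Q_{uv}}+\sqrt{Q_{vu}}}{1+\sqrt{Q_{uv}Q_{vu}}}.
\]
\end{lemma}

\begin{IEEEproof}
Write $r=Q_{uv}$ and $r'=Q_{vu}$. The measure
$\nu_u=q^{-1}\sum_{j=0}^{q-2}Q^j(u,\cdot)$ has mass $1-1/q$. Pointwise on $V$,
\[
 \mu_u\ge P\defeq\max\{\nu_u,r\nu_v\},\qquad
 \mu_v\ge P'\defeq\max\{\nu_v,r'\nu_u\}.
\]
Since $rr'\le1$, we have $P\ge rP'$ and $P'\ge r'P$. Expanding
$(\sqrt P-\sqrt{rP'})(\sqrt{P'}-\sqrt{r'P})\ge0$ yields
\[
 (1+\sqrt{rr'})\sqrt{PP'}\ge\sqrt{r'}P+\sqrt rP'\ge\sqrt{r'}\nu_u+\sqrt r\nu_v .
\]
Summation over $V$ gives the claim.
\end{IEEEproof}

We now describe two ways to turn a standard Brownian motion $B$ on $[0,1]$ into
a sign. The stochastic calculus used below can be found in \cite{KS}. Let
$\varphi_t$ be the centered normal density of variance $t$, and let
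\[
 a^{(1)}_t\defeq2\varphi_{1-t}(B_t).
\]
It\^o's formula for $\E[\operatorname{sgn}B_1\mid B_t]$ gives
$\int_0^1a^{(1)}dB=\operatorname{sgn}B_1$. Gaussian integration gives
$\E a^{(1)}_t=\gamma$ and $\E(a^{(1)}_t)^2=\gamma^2/\sqrt{1-t^2}$.

The second way runs the same martingale on the clock $\kappa(t)=\sin(\pi t/2)$:
\[
 a^{(2)}_t\defeq2\sqrt{\kappa'(t)}\;
 \varphi_{1-\kappa(t)}\Bigl(\int_0^t\sqrt{\kappa'}\,dB\Bigr).
\]
Then $\int_0^1a^{(2)}dB\in\{\pm1\}$, $\E a^{(2)}_t=\sqrt{\cos(\pi t/2)}$ and
$\E(a^{(2)}_t)^2=1$. Put $f_1\defeq\gamma^2$, $f_2\defeq1$ and
$g_i\defeq\int_0^1\E a^{(i)}_tdt$. We have $\E(a_t^{(i)})^2\ge f_i$, and
\begin{equation}\label{eq:g}
 g_1=\gamma,\qquad
 g_2=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.7627\ldots>0.95\,\gamma .
\end{equation}

An adapted process is \emph{elementary} if there is a grid $0=t_0<\dots<t_J=1$
such that, on each $(t_l,t_{l+1}]$, it is constant in time and determined by the
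path of $B$ up to $t_l$.

\begin{lemma}\label{lem:approx}
There are a constant $K$ and elementary processes $p^{(1)},p^{(2)}$ with values
in $[0,K]$, all depending only on $q$, with the following properties. For all
$t$ we have $\E(p^{(j)}_t)^2\le f_j$. With
$\bar a^{(i)}\defeq\min\{a^{(i)},K\}$,
\[
 \int_0^1\E[\bar a^{(i)}_t]\;\E[\bar a^{(j)}_tp^{(j)}_t]\,dt\ge(1-1/q)g_if_j,
 \qquad i,j\in\{1,2\}.
\]
\end{lemma}

\begin{IEEEproof}
The process $p^*_t=f_ja^{(j)}_t/\E(a^{(j)}_t)^2$ is non-negative. It satisfies
$\E[a^{(j)}_tp^*_t]=f_j$ and $\E(p^*_t)^2\le f_j$. Approximate it in
$L^2(dt\times\Pr)$ by bounded elementary processes $p$. Replace $p_t$ by its
positive part, and then scale it down if $\E p_t^2>f_j$. Both operations are
projections onto convex sets containing $p^*_t$, so they do not increase the
error. As $p\to p^*$ and $K\to\infty$, the function
$\E[\bar a^{(j)}_tp_t]$ tends to $f_j$ in $L^1[0,1]$. Moreover
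$\E\bar a^{(i)}_t$ increases to $\E a^{(i)}_t\le1$. The integral thus tends to
$g_if_j$.
\end{IEEEproof}

Suppose that each vertex has been given a \emph{type}, $1$ or $2$. We write
$f_u,g_u$ for the constants of the type of $u$, and define $\rho_u>0$ by
\begin{equation}\label{eq:rho}
 \rho_u^2\defeq\frac1q+\frac1k\sum_v\bar c_{uv}^{\,2}f_v .
\end{equation}

\begin{lemma}\label{lem:gain}
For every assignment of types,
\[
 D\ge\Bigl(1-\frac1q\Bigr)^3\sum_{u\in U}\sum_v
 \frac{c_{uv}\bar c_{uv}\,g_uf_v}{\sqrt k\,\rho_u}-O_q(nk^{1/4}).
\]
\end{lemma}

\begin{IEEEproof}
\emph{Construction.} We build a process $B_u$ for each vertex. The symbols
$a_u,\bar a_u,p_u$ denote the processes of the type of $u$, evaluated along
$B_u$, and the time index is omitted. Let $(\tilde B_z)_{z\in V}$ be independent
Brownian motions, and take a grid common to $p^{(1)}$ and $p^{(2)}$.

Start from $B_u(0)=0$, and suppose that all $B_u$ are defined up to time $t_l$.
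This determines every $p_v$ on $(t_l,t_{l+1}]$. For $u\in U$, put
$Z_u\defeq\sum_v\bar c_{uv}^{\,2}p_v^2$, and call $u$ \emph{good} if
$Z_u\le k\rho_u^2$. For $v\ne u$, set
\[
 Q_{uv}\defeq
 \begin{cases}
 \bar c_{uv}^{\,2}\,p_v^2/(k\rho_u^2)&\text{if $u\in U$ and $u$ is good,}\\
 0&\text{otherwise.}
 \end{cases}
\]
Choose the diagonal entries so that $Q$ is stochastic. With $\mu_u$ as in Lemma
\ref{lem:bhat}, define
\[
 B_u(t)\defeq B_u(t_l)+\sum_z\sqrt{\mu_u(z)}\,
 \bigl(\tilde B_z(t)-\tilde B_z(t_l)\bigr),\qquad t\in(t_l,t_{l+1}].
\]
These are continuous martingales with $d\langle B_u,B_v\rangle=C_{uv}\,dt$ and
$C_{uu}=1$. By L\'evy's characterization, each $B_u$ is a standard Brownian
motion.

The measure $\mu_u$ is supported on $R_{q-1}(u)$. If $R_{q-1}(u)$ and
$R_{q-1}(v)$ are disjoint, then $C_{uv}$ vanishes identically, and the
two-dimensional form of L\'evy's characterization shows that $B_u$ and $B_v$ are
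independent. Say that $u'$ is \emph{attached} to $u$ if $u'=u$, or if $u\in U$
and $u'$ is a neighbor of $u$. In both cases $R_{q-1}(u')\subseteq R_q(u)$.
Therefore
\begin{equation}\label{eq:indep}
 \text{$B_{u'}$ and $B_{v'}$ are independent whenever $u',v'$ are attached to
 remote vertices $u,v$, respectively.}
\end{equation}
In particular, the signs $x_u\defeq\int_0^1a_u\,dB_u$ form a local vector.

\emph{Main term.} The It\^o isometry gives
$\E[x_ux_v]=\int_0^1\E[a_ua_vC_{uv}]\,dt$, and all three factors are
non-negative. The off-diagonal entries of $Q$ are at most $q^3K^2/k\le1/q$. So
Lemma \ref{lem:bhat} gives
$C_{uv}\ge(1-1/q)^2(\sqrt{Q_{uv}}+\sqrt{Q_{vu}})$. By Lemma \ref{lem:local},
\begin{equation}\label{eq:mainterm}
 D+8n\ge\Bigl(1-\frac1q\Bigr)^2\sum_{u\in U}\sum_v
 \frac{c_{uv}\bar c_{uv}}{\sqrt k\,\rho_u}
 \int_0^1\E\bigl[\bar a_u\bar a_vp_v\,\mathbb I[u\text{ good}]\bigr]dt .
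\end{equation}
The expectation in \eqref{eq:mainterm} is at least
\begin{equation}\label{eq:three}
 \E[\bar a_u]\,\E[\bar a_vp_v]-|\Cov(\bar a_u,\bar a_vp_v)|
 -K^3\Pr(u\text{ not good}).
\end{equation}
By Lemma \ref{lem:approx}, the first term of \eqref{eq:three} produces the sum
in the statement.

\emph{Error terms.} We have $\bar c_{uv}/(\sqrt k\rho_u)\le q^{3/2}/\sqrt k$. It
thus suffices to prove, uniformly in $t$, that
\begin{equation}\label{eq:errors}
 \sum_{u,v}c_{uv}|\Cov(\bar a_u,\bar a_vp_v)|=O_q(nk^{3/4}),\qquad
 \sum_{u\in U}s_u\Pr(u\text{ not good})=O_q(nk^{3/4}).
\end{equation}
The first bound is Lemma \ref{lem:decor} for the centered versions of
$\bar a_u/K$ and $\bar a_vp_v/K^2$. Its hypothesis follows from
\eqref{eq:indep}.

For the second bound, note that $0\le Z_u\le q^3K^2k$ on $U$. Take
$\xi_u=(Z_u-\E Z_u)/(q^3K^2k)$ on $U$ and $\xi_u=0$ elsewhere, and take
$\zeta_u=(p_u^2-\E p_u^2)/K^2$. Both $\xi_u$ and $\zeta_u$ are sums of centered
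terms, each of which depends on a single path $B_{u'}$ with $u'$ attached to
$u$. Hence \eqref{eq:indep} again gives the hypothesis of Lemma
\ref{lem:decor}. Using $\bar c_{uv}^{\,2}\le qc_{uv}$, we obtain
\[
 \sum_{u\in U}\Var Z_u=\sum_{u\in U}\sum_v\bar c_{uv}^{\,2}\Cov(Z_u,p_v^2)
 =O_q(nk^{7/4}).
\]
By \eqref{eq:rho} and Lemma \ref{lem:approx}, $\E Z_u\le k\rho_u^2-k/q$.
Chebyshev's inequality gives $\Pr(u\text{ not good})\le q^2k^{-2}\Var Z_u$.
Since $s_u\le qk$ on $U$, this proves \eqref{eq:errors}.
\end{IEEEproof}

\subsection{Choice of the types}

A vertex of type $1$ gains more in Lemma \ref{lem:gain}, since $g_1>g_2$, but it
is less useful to its neighbors, since $f_1<f_2$. We choose the types so that
\begin{equation}\label{eq:fixed}
 \text{$u$ has type $1$}\iff u\in U\text{ and }\rho_u\le3/2 .
\end{equation}
Such an assignment exists. Let $\rho_u(S)$ be the value of \eqref{eq:rho} when
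$S$ is the set of vertices of type $1$. It is non-increasing in $S$. Hence the
map $S\mapsto\{u\in U:\rho_u(S)\le3/2\}$ preserves inclusion, and its iterates
from $\emptyset$ reach a fixed point.

Put $w_u=1$ for type $1$ and $w_u=0.95$ for type $2$. Put $y_u=w_u\rho_u$ for
$u\in U$ and $y_u=\infty$ otherwise. By \eqref{eq:fixed}, type $1$ implies
$y_u\le1.5$ and type $2$ implies $y_u>1.425$. For a vertex $u$ and an edge
$e=uv$, define
\[
 \psi_u\defeq\max\Bigl\{0,\frac{3-y_u}2\Bigr\},\qquad
 \psi_e\defeq\max\{\psi_u,\psi_v\},\qquad
 \ell_e\defeq\Bigl(\frac{w_u^2f_v}{y_u}+\frac{w_v^2f_u}{y_v}\Bigr)^{1/2}.
\]
By \eqref{eq:g} we have $g_u\ge\gamma w_u$. Lemma \ref{lem:gain} therefore gives
\begin{equation}\label{eq:DY}
 D\ge(1-1/q)^3\gamma\sqrt k\;Y-O_q(nk^{1/4}),\qquad
 Y\defeq\frac1k\sum_{e\in E}c_e\bar c_e\ell_e^2 .
\end{equation}
It remains to show that $Y$ is at least about $n$. We keep the slack in each
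step for use in Section \ref{sec:struct}. Name the ends of $e=uv$ so that
$y_u\le y_v$. Put $\Theta_e\defeq\min\{1,(y_u-1)^2+1/y_v\}$ if $\psi_e>0$, and
$\Theta_e\defeq0$ otherwise.

\begin{lemma}\label{lem:edge}
Every edge satisfies $\ell_e\ge\psi_e+\Theta_e/800$.
\end{lemma}

\begin{IEEEproof}
We may assume $y\defeq y_u<3$, so that $\psi_e=(3-y)/2\le3/2$. It suffices to
prove $\ell_e^2-\psi_e^2\ge\Theta_e/200$. There are four cases, according to the
types of $(u,v)$.

\emph{Types $(1,2)$.} Here $y\le3/2$, and
\[
 \ell_e^2-\psi_e^2=\frac{(y-1)^2(4-y)}{4y}+\frac{0.95^2\gamma^2}{y_v}
 \ge\frac25\,\Theta_e .
\]

\emph{Types $(1,1)$.} Here $y\le y_v\le3/2$, so
$\ell_e^2\ge\gamma^2(1/y+2/3)$. The identity
\[
 \frac{81}{128}\Bigl(\frac1y+\frac23\Bigr)-\frac{(3-y)^2}4
 =\frac{(y-3/4)^2(9/2-y)}{4y}
\]
gives $\ell_e^2-\psi_e^2\ge\frac43\bigl(\frac2\pi-\frac{81}{128}\bigr)>1/200$.

\emph{Types $(2,1)$.} Here $\ell_e^2\ge1/y_v\ge2/3$, whereas $y>1.425$ gives
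$\psi_e^2<0.63$.

\emph{Types $(2,2)$.} Here $y\ell_e^2\ge0.9025$. The function $y(3-y)^2/4$
decreases on $[1,3]$, so $y>1.425$ gives $y\psi_e^2<0.884$. Hence
$\ell_e^2-\psi_e^2>0.018/3>1/200$.
\end{IEEEproof}

The budget on the number of links now determines the constant.

\begin{lemma}\label{lem:master}
Let $\Xi\defeq\sum_{e:\,c_e\le q}(c_e\ell_e-1)^2+\frac1{400}\sum_ec_e\Theta_e$.
Then
\[
 Y\ge n\bigl(1-7q^{-1/2}-3k^{-1/4}\bigr)+\frac{\Xi}{2k}.
\]
\end{lemma}

\begin{IEEEproof}
We first sum $Y$ vertex by vertex. From $c_e\ge\bar c_e$, \eqref{eq:rho} and
$\rho_u\ge q^{-1/2}$,
\begin{equation}\label{eq:A}
 Y\ge\sum_{u\in U}\frac{w_u}{\rho_u}\Bigl(\rho_u^2-\frac1q\Bigr)
 \ge\sum_{u\in U}y_u-\frac n{\sqrt q}.
\end{equation}
We next sum it edge by edge. If $c_e\le q$, then
$c_e\bar c_e\ell_e^2=2c_e\ell_e-1+(c_e\ell_e-1)^2$. If $c_e>q$, then
$c_e\bar c_e\ell_e^2\ge2c_e\ell_e-c_e/q$. Since $|E|\le kn=W$, Lemma
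\ref{lem:edge} gives
\begin{equation}\label{eq:B}
 Y\ge\frac2k\sum_ec_e\psi_e-n-\frac nq+\frac\Xi k .
\end{equation}
Finally, $\sum_ec_e\psi_e=\int_0^{3/2}\tau(\{u:\psi_u>t\})\,dt$. Lemma
\ref{lem:hall} and $|U|\ge n-4n/q$ yield
\begin{equation}\label{eq:C}
 \frac2k\sum_ec_e\psi_e\ge2\sum_u\psi_u-6nk^{-1/4}
 \ge3n-\frac{12n}q-\sum_{u\in U}y_u-6nk^{-1/4}.
\end{equation}
Substitute \eqref{eq:C} into \eqref{eq:B} and add \eqref{eq:A}. The sums of
$y_u$ cancel, and the claim follows.
\end{IEEEproof}

\subsection{The optimal cut capacity}

\begin{theorem}\label{th:conv}
For every $\varepsilon>0$ there are $k_0$ and $L$ such that every $k$-network
with $k\ge k_0$ and $\Delta\le n/k^L$ satisfies
\[
 b(G)\le\frac n2\bigl(k-(\gamma-\varepsilon)\sqrt k\bigr),\qquad
 h(G)\le k-(\gamma-\varepsilon)\sqrt k .
\]
\end{theorem}

\begin{IEEEproof}
Choose $q$ large in terms of $\varepsilon$, put $L=2q+2$, and then choose $k_0$
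large. We claim that $D\ge(\gamma-\varepsilon/2)n\sqrt k$. This is clear if
$D>n\sqrt k$. Otherwise \eqref{eq:standing} holds, and the claim follows from
\eqref{eq:DY} and Lemma \ref{lem:master}, because $\Xi\ge0$. Now use
$b(G)=(kn-D)/2$ and $h(G)\le2b(G)/(n-1)$.
\end{IEEEproof}

The two bounds meet, which gives our main result.

\begin{theorem}\label{th:main}
As $k\to\infty$,
\[
 h^*(k)=k-\sqrt{2k/\pi}+o(\sqrt k).
\]
In terms of the average degree $d=2k$, this is $d/2-\sqrt{d/\pi}+o(\sqrt d)$.
\end{theorem}

\begin{IEEEproof}
For fixed $k$, a sequence with $\Delta/n\to0$ eventually satisfies
$\Delta\le n/k^L$. Thus Theorem \ref{th:conv} gives the upper bound. Theorem
\ref{th:ach}, applied with $\lfloor k\rfloor$ and with the capacities scaled up
to total $kn$, gives the lower bound.
\end{IEEEproof}

\section{Structure of Optimal Networks}\label{sec:struct}

The slack term in Lemma \ref{lem:master} shows that the main features of
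$\mathcal R_{N,k}$ are forced.

\begin{theorem}\label{th:struct}
Consider a sequence of $k$-networks in which $k\to\infty$ and $n/\Delta$ grows
faster than every power of $k$. Suppose that
$h(G)\ge k-(\gamma+o(1))\sqrt k$. Then there is a set $V_0$ of $o(n)$ vertices
such that
\[
 \omega(V_0)=(1-o(1))kn,\qquad
 \sum_{e\in E}|c_e-1|=o(kn),\qquad
 \sum_{u\notin V_0}|\deg(u)-k|=o(kn).
\]
\end{theorem}

\begin{IEEEproof}
From $b(G)\ge h(G)(n-1)/2$ we get $D\le(\gamma+o(1))n\sqrt k$. Let $q\to\infty$
so slowly that \eqref{eq:standing} holds and the error term of \eqref{eq:DY} is
$o(n\sqrt k)$. Then $Y\le(1+o(1))n$. Lemma \ref{lem:master}, \eqref{eq:A} and
\eqref{eq:C} give, in this order,
\begin{equation}\label{eq:tight}
 \Xi=o(W),\qquad\sum_{u\in U}y_u\le(1+o(1))n,\qquad
 \sum_ec_e\psi_e\ge(1-o(1))W .
\end{equation}
Let $\varepsilon\to0$ so slowly that the edges with $\Theta_e>\varepsilon^2$
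have total capacity $o(W)$. Put $V_0=\{v:y_v\ge\varepsilon^{-2}\}$. By
\eqref{eq:tight}, $|V_0|\le4n/q+O(\varepsilon^2n)=o(n)$.

Call an edge \emph{typical} if $\psi_e>0$ and $\Theta_e\le\varepsilon^2$. Such an
edge has one end $u$ with $|y_u-1|\le\varepsilon$, which is of type $1$. Its
other end is in $V_0$ and is of type $2$. Hence $\psi_e=1+o(1)$ and
$\ell_e=1+o(1)$ uniformly over typical edges. The other edges contribute $o(W)$
to $\sum_ec_e\psi_e$. By \eqref{eq:tight}, the typical edges have total capacity
$(1-o(1))W$. This proves the first claim.

Since $kY=O(W)$, the typical edges with $c_e>q$ have total capacity $O(W/q)$.
Let $E'$ be the set of the remaining typical edges. The bound $\Xi=o(W)$ and the
Cauchy--Schwarz inequality give $\sum_{e\in E'}|c_e\ell_e-1|=o(W)$, and so
$\sum_{e\in E'}|c_e-1|=o(W)$. It follows that $|E'|=(1-o(1))W$. As $|E|\le W$,
both the number and the total capacity of the edges outside $E'$ are $o(W)$.
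This proves the second claim.

Lemma \ref{lem:hall} for $S=\{u:s_u<k\}$ gives $\sum_{u\in S}(k-s_u)=o(W)$. The
first claim gives $\sum_{u\notin V_0}s_u=(1+o(1))W$. Hence
$\sum_{u\notin V_0}|s_u-k|=o(W)$. The third claim follows from
$\sum_u|\deg(u)-s_u|\le2\sum_e|c_e-1|$.
\end{IEEEproof}

\begin{corollary}\label{cor:reg}
For every $C$ there is $\varepsilon>0$ with the following property. If $k$ is
sufficiently large and $n$ is sufficiently large in terms of $k$, then every
$k$-network with $\Delta\le Ck$ satisfies
$h(G)\le k-(\gamma+\varepsilon)\sqrt k$. In particular, this holds for all
$2k$-regular graphs with arbitrary capacities of total $kn$.
\end{corollary}

\begin{IEEEproof}
Otherwise some sequence with $\Delta\le Ck$ satisfies the hypotheses of Theorem
\ref{th:struct}. For that sequence,
$\omega(V_0)\le Ck|V_0|+\sum_e|c_e-1|=o(kn)$, a contradiction.
\end{IEEEproof}

The wiring matters as well as the degrees. By Theorem \ref{th:struct}, almost
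every edge of an optimal network joins a vertex of degree at most $2k$ to a
vertex of larger degree. If all sockets are paired uniformly, as in the ensemble
analyzed in \cite{FW}, the limiting fraction of such edges is
$2\alpha(1-\alpha)\le1/2$, where $\alpha$ is the fraction of sockets at vertices
of degree at most $2k$. So uniform pairing is not asymptotically optimal for any
choice of degree distributions.

\section{Conclusion}

For large average degree $d$ and maximum degree $o(n)$, the best flow per source
that a network can guarantee is $d/2-\sqrt{d/\pi}+o(\sqrt d)$, and the optimal
networks resemble factor graphs of low-rate LDGM codes. They give up capacity
between single terminals, which falls to about $d/2$, in exchange for heavier
balanced cuts. Unequal link capacities bring no gain at this order. The size of
the next term, the exact optimum for a fixed $d$, and the best constant under a
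constraint $\Delta\le Cd$ are not determined here.

\end{document}
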